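# Non-negative variance estimation under cross-classified sampling: existence and minimal bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under cross-classified sampling, the usual unbiased variance estimators of the Horvitz-Thompson estimator can be negative. We ask whether some other estimator avoids this problem and, if not, how much bias has to be accepted. For two arbitrary sampling designs, we give a necessary and sufficient condition for a non-negative unbiased variance estimator of any form to exist. It always fails when two fixed-size designs are crossed, neither being a census. We then study the smallest factor by which a non-negative conservative estimator must overestimate the variance of some variable. Under stratified simple random sampling, this factor is exactly $2$ for convex estimators, which include replication methods. It is at least $2/\sqrt e$ for arbitrary estimators, whatever the sample sizes. Under simple random sampling with fractions $f_M,f_D\in\{2/3,3/4,4/5,\ldots\}$, it equals $1+\sqrt{f_Mf_D}$, and truncating the unbiased estimator at zero is optimal among all estimators. The bounds are evaluated for the design of the ELFE survey.

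**Some key words:** Horvitz-Thompson estimator, minimax bias, random groups, replicate weights, Sen-Yates-Grundy conditions.

**Short title:** Non-negative variance estimation under cross-classified sampling

## 1 Introduction

In the French childhood survey ELFE, infants were recruited in a sample of maternity units, and all these units were visited on one common sample of days. This is an instance of Cross-Classified Sampling (CCS), studied by Ohlsson (1996) and Skinner (2015). Juillard, Chauvet and Ruiz-Gazen (2017) developed estimation under CCS for general designs. They found that the Horvitz-Thompson and Yates-Grundy variance estimates can be negative, even when both samples are simple random samples. They therefore introduced non-negative but biased estimators, and recommended the sum of the two one-way variance estimators. Their results concern particular estimators. They do not tell whether negative values are due to these estimators or to the design itself, nor whether a smaller bias is possible.

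Related questions have mostly been studied for restricted classes of estimators. Non-negative unbiased estimation of quadratic forms in survey sampling is considered by Vijayan (1975) and Vijayan et al. (1995). Pukelsheim (1981) characterizes the combinations of variance components that have a non-negative quadratic unbiased estimator. For crossed random effects, McCullagh (2000) shows that no resampling scheme gives the exact variance of the mean, and Owen (2007) shows that resampling rows and columns counts the residual variance about three times. For two-way clustered data, Cameron et al. (2011) truncate the variance estimate at zero, while Davezies et al. (2025) take the largest of three estimates. Harshaw et al. (2021) and Yap (2026) optimize conservative quadratic estimators in settings where the variance is not identified. Under CCS the variance is identified, and the difficulty comes from the sign constraint alone. For quadratic estimators and simple random sampling, the effect of this constraint can be read from a two-way analysis of variance. We know of no result for general crossed designs, or for estimators of arbitrary form such as the truncated one.

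In the present paper, we first characterize the pairs of designs for which a non-negative unbiased variance estimator exists. The answer depends on two numbers attached to each design. We then derive the minimal bias of convex estimators, and prove that the recommendation of Juillard et al. (2017) is optimal in this class under stratified simple random sampling. For arbitrary estimators, we obtain a lower bound which does not vanish as the samples grow, and the exact minimal bias for two families of designs. All the results hold for finite samples. Finally, they are applied to the ELFE design.

## 2 Non-negative unbiased variance estimation

### 2.1 Notations and usual variance estimators

Let $p$ be a sampling design on a finite population $U$, with inclusion probabilities $\pi_i>0$ and $\pi_{ij}$, where $\pi_{ii}=\pi_i$. A sample $s$ is *possible* if $p(s)>0$. We write
$$\pi=(\pi_i),\qquad \Pi=(\pi_{ij}),\qquad R=\pi\pi^\top,\qquad \Delta=\Pi-R .$$
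The vector of ones is $\mathbf 1$, the identity matrix is $I$, and $J=\mathbf 1\mathbf 1^\top$. We abbreviate positive semi-definite as PSD. Simple random sampling without replacement is denoted by SI, and its stratified version by STSI, with at least two units drawn in each stratum.

Under CCS, samples $S_M\subset U_M$ (maternities) and $S_D\subset U_D$ (days) are drawn independently with designs $p_M$ and $p_D$. The variable $Y_{ik}$ is observed on $S_M\times S_D$. We work with the array $z$ of expanded values $z_{ik}=Y_{ik}/(\pi_i^M\pi_k^D)$. The Horvitz-Thompson estimator of the total is $\hat t_Y=\sum_{i\in S_M}\sum_{k\in S_D}z_{ik}$. Its variance is $V(z)=z^\top\Gamma z$, where
$$\Gamma=\Pi_M\otimes\Pi_D-R_M\otimes R_D=\Delta_M\otimes R_D+R_M\otimes\Delta_D+\Delta_M\otimes\Delta_D. \tag{2.1}$$
The last term gives the interaction component $V_3(z)=z^\top(\Delta_M\otimes\Delta_D)z$, and $0\le V_3\le V$.

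Some of our results use the following assumptions.

- **H1:** Both designs are of fixed size, with sizes $n_M<N_M=|U_M|$ and $n_D<N_D=|U_D|$.
- **H2:** Both designs satisfy $\pi_{ij}>0$ and the Sen-Yates-Grundy conditions $\Delta_{ij}\le0$ for $i\ne j$.

Under H1 and H2, let $\hat\Delta$ be the PSD matrix of the Yates-Grundy estimator for one design,
$$x^\top\hat\Delta x=-\frac12\sum_{i\ne j\in S}\frac{\Delta_{ij}}{\pi_{ij}}(x_i-x_j)^2 .$$
Let $\hat V_1$, $\hat V_2$ and $\hat V_3$ be the quadratic forms in the sampled values of $z$ with matrices $\hat\Delta_M\otimes J$, $J\otimes\hat\Delta_D$ and $\hat\Delta_M\otimes\hat\Delta_D$. We consider
$$\hat V=\hat V_1+\hat V_2-\hat V_3,\qquad \hat V_+=\max(\hat V,0),\qquad \hat V_{\rm SIMP3}=\hat V_1+\hat V_2. \tag{2.2}$$
The estimator $\hat V$ is unbiased, and it is the Horvitz-Thompson variance estimator when both designs are STSI. The estimator $\hat V_{\rm SIMP3}$ is the one recommended by Juillard et al. (2017). Its bias is $V_3$, so that
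$$V\le E_p(\hat V_+)\le E_p(\hat V_{\rm SIMP3})\le 2V, \tag{2.3}$$
where $E_p$ is the design expectation.

In what follows, an *estimator* is any measurable function $g(s,z_s)$ of the sample and of the sampled values. It may depend on the labels and on the design. Randomized estimators are covered by averaging over their randomization.

### 2.2 Reduction to quadratic estimators

Consider one design $p$ on $U$. Let $\mathcal C(p)$ be the cone of matrices $\sum_sQ_s$, where the sum is over the possible samples and each $Q_s$ is PSD and vanishes outside $s\times s$. These are the quadratic forms that have a non-negative unbiased quadratic estimator, namely $z^\top Q_sz/p(s)$. A symmetric matrix $K$ is *locally PSD* if its restriction to $s\times s$ is PSD for every possible sample $s$.

**Lemma 1.** *For a symmetric matrix $Q$, the following are equivalent:*

*(i) some non-negative estimator is unbiased for $z^\top Qz$ for all $z\in\mathbb R^U$;*

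*(ii) $Q\in\mathcal C(p)$;*

*(iii) $\operatorname{tr}(QK)\ge0$ for every locally PSD matrix $K$.*

All proofs are given in the Appendix. The equivalence of (ii) and (iii) is standard convex duality; under SI, $\mathcal C(p)$ is the factor-width cone of Boman et al. (2005). To cover non-quadratic estimators, we use a consistent family of local distributions, an idea familiar from the relaxations of Sherali and Adams (1990).

### 2.3 A necessary and sufficient condition

We attach to a design $p$ the two numbers
$$a(p)=\inf\{a\ge0:\ a\Pi-R\in\mathcal C(p)\},\qquad b(p)=\inf\{b\ge0:\ b\Pi+R\in\mathcal C(p)\}, \tag{2.4}$$
with $\inf\emptyset=\infty$. We always have $a(p)>0$. By Lemma 1, $a(p)\le1$ means that the design $p$, used alone, has a non-negative unbiased variance estimator. The number $b(p)$ only matters once the design is crossed with another.

**Theorem 1.** *Let $p_M$ and $p_D$ be arbitrary designs with positive first-order inclusion probabilities. A non-negative estimator that is unbiased for $V(z)$ for all real arrays $z$ exists if and only if*
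$$a(p_M)\,a(p_D)\le1\qquad\text{and}\qquad b(p_M)\,b(p_D)\le1, \tag{2.5}$$
*with the convention $0\times\infty=0$.*

When (2.5) holds, the proof builds the estimator from estimators for the two separate designs. Arrays of both signs arise in practice, for example as linearized variables for ratios. Non-negative variables are considered in Section 3.

**Corollary 1.** *Suppose that $p_M$ has a fixed size $n_M<N_M$. If $p_D(U_D)=0$, no non-negative estimator is unbiased for $V$ for all real arrays. Conversely, such an estimator exists if $p_D(U_D)>0$ and $p_M$ satisfies the conditions in H2.*

With a usual fixed-size design for the maternities, negative values can therefore be avoided without bias only if all the days have a chance of being selected together.

For illustration with random sizes, suppose that a size $n$ is first drawn, with mean $\bar n$ and largest possible value $m$, where $2\le m<N$. An SI sample of this size is then selected. We obtain
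$$a(p)=\frac{\bar n^2}{E(n^2)}\le 1,\qquad b(p)=\frac{\bar n^2(1-m/N)}{E\{n(m-n)\}}. \tag{2.6}$$
For instance, if $n$ is uniform on $\{1,\ldots,m\}$ with $m=N/2\ge7$, then $b(p)=3(m+1)/\{4(m-1)\}\le1$. Crossing two such designs allows non-negative unbiased variance estimation, although neither population is ever fully selected.

## 3 Minimal bias of non-negative variance estimators

We assume H1 throughout this section. A non-negative estimator $g$ is called *$C$-conservative* if
$$V(z)\le E_p(g)\le C\,V(z)\qquad\text{for every non-negative array } z. \tag{3.1}$$
Let $C^*$ be the infimum of the constants $C$ for which such an estimator exists. Let $C_{\rm cvx}$ be the same infimum when $g(s,\cdot)$ is required to be convex for each $s$. Under H2, (2.3) gives $1\le C^*\le C_{\rm cvx}\le2$.

Requiring conservativeness is only a normalization. By rescaling $g$, the smallest worst-case absolute relative bias of a non-negative estimator is
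$$\frac{C^*-1}{C^*+1}, \tag{3.2}$$
and likewise for convex estimators. Our lower bounds use (3.1) for non-negative arrays only, whereas our upper bounds hold for all real arrays.

### 3.1 Convex estimators

The convex class contains every non-negative quadratic estimator. In particular, it contains the replication estimators $\sum_rc_r(\hat t_Y^{(r)}-\hat t_Y)^2$, where $c_r\ge0$ and the replicate weights do not depend on $Y$. It also contains $\max(\hat V_1,\hat V_2)$ and $(\hat V_1^{1/2}+\hat V_2^{1/2})^2$.

For each design, we set
$$d=\sum_{i\in U}\pi_i(1-\pi_i),\qquad \varepsilon=\frac1{d^2}\operatorname{Var}_p\Big(\sum_{i\in S}\pi_i\Big),$$
and we let $\eta=(1+\varepsilon_M)(1+\varepsilon_D)$. We also consider the superpopulation model of Juillard et al. (2017),
$$Y_{ik}=\mu+\sigma_MU_i+\sigma_DV_k+\sigma_EW_{ik}, \tag{3.3}$$
with independent standard normal variables $U_i$, $V_k$ and $W_{ik}$. The model expectation is denoted by $E_m$.

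**Theorem 2.** *Suppose that H1 holds.*

*(a) We have $C_{\rm cvx}\ge2\eta/(2\eta-1)$.*

*(b) Under H2, each design satisfies $\varepsilon\le1/(2d)$, so that $C_{\rm cvx}\to2$ as $d_M,d_D\to\infty$. If in addition each design is STSI or has equal inclusion probabilities, then $C_{\rm cvx}=2$, and this value is attained by $\hat V_{\rm SIMP3}$.*

*(c) Suppose that both designs have equal inclusion probabilities. Let $g$ be non-negative and convex, and let it satisfy (3.1) for all real arrays and some finite $C$. Then, for all values of the parameters in (3.3),*
$$E_m\{E_p(g)-V\}\ge E_m(V_3).$$

When both designs are STSI, any system of replicate weights thus has a worst-case absolute relative bias of at least $1/3$. Part (c) shows that the optimality of $\hat V_{\rm SIMP3}$ is not only a worst-case property. Its model bias is $E_m(V_3)$, which is the smallest possible for every size of the maternity and day effects.

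### 3.2 Arbitrary estimators

We now drop convexity. A sharper bound is obtained under the following assumption, which holds for SI and STSI designs satisfying H1.

- **H3:** Each population contains a stratum, possibly the whole population, in which the sample size is fixed and the inclusion probabilities have a common value. These values $f_M$ and $f_D$ are less than $1$.

For $0<f<1$ and $C\ge1$, we define
$$\psi(f,C)=\max_{m=1,2,\ldots}\ \frac{mf(1-f)^{m-1}}{C-(1-f)^m}. \tag{3.4}$$

**Theorem 3.** *Suppose that H1 holds.*

*(a) Let $\phi<1$ be the larger of $n_M^{-1}\sum_{i\in U_M}(\pi_i^M)^2$ and $n_D^{-1}\sum_{k\in U_D}(\pi_k^D)^2$. Then*
$$C^*\ge\frac{2}{1+\phi}\,e^{-(1-\phi)/2}>1. \tag{3.5}$$

*(b) Under H3, a $C$-conservative estimator can exist only if*
$$\psi(f_M,C)+\psi(f_D,C)\le1. \tag{3.6}$$
*In particular,*
$$C^*\ge\max\Big(\frac2{\sqrt e},\ 1+\sqrt{f_Mf_D}\Big). \tag{3.7}$$

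*(c) If each of the two strata in H3 has an even number of units, of which two are sampled, then $C^*\ge2$. Under H2, we then have $C^*=2$, and $\hat V_{\rm SIMP3}$ attains this value.*

Part (a) shows that, for two fixed-size designs, the impossibility in Corollary 1 persists when the variable is known to be non-negative. Since $2/\sqrt e\simeq1.213$, part (b) shows that under SI or STSI sampling every non-negative variance estimator has a worst-case absolute relative bias above $9.6\%$. This holds for all population sizes and all sample sizes.

### 3.3 Optimality of the truncated estimator

We turn to the SI$^2$ case, where both designs are SI, with $f_M=n_M/N_M$ and $f_D=n_D/N_D$. For a sampling fraction $f\in[2/3,1)$, let
$$G=\Big\lfloor\frac1{1-f}\Big\rfloor\ge3,\qquad \omega=\frac{fG}{G-1}-1 .$$
We have $0\le\omega<1/(G^2-1)$, and $\omega=0$ when $1/(1-f)$ is an integer.

**Theorem 4.** *Consider the SI$^2$ design with $f_M,f_D\in[2/3,1)$. Let $\rho$ be the positive solution of*
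$$(f_M\rho+\omega_M)(f_D\rho+\omega_D)=1. \tag{3.8}$$
*Then $\rho>1$, and $V\le E_p(\hat V_+)\le(1+1/\rho)V$ for every real array. In particular, if $f_M,f_D\in\{2/3,3/4,4/5,\ldots\}$, then*
$$C^*=1+\sqrt{f_Mf_D}, \tag{3.9}$$
*and this value is attained by $\hat V_+$.*

For the fractions in (3.9), no non-negative estimator of any form has a smaller constant than $\hat V_+$. For all the fractions in Theorem 4 we have $C^*<C_{\rm cvx}$, so that convexity has a real cost. The proof reduces the problem to an inequality for one SI sample, which is then obtained by the classical device of random groups (see Wolter, 2007).

## 4 Application to the ELFE survey

Juillard et al. (2017) model the ELFE design as the crossing of two STSI designs. Their analysis uses 287 maternities out of 544 in five strata, and 25 days out of 365 in four strata. As in their illustration, we leave aside non-response and calibration. Assumptions H1-H3 hold.

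Theorem 2 gives $C_{\rm cvx}=2$. Suppose that replicate weights are released with the data, and that they never underestimate a variance in expectation. They must then overestimate by a factor of $2$ in the worst case.

For arbitrary estimators, we apply (3.6) to the fifth stratum of maternities, where $f_M=90/111$, and to the fourth stratum of days, where $f_D=8/92$. Taking $m=1$ and $m=7$ respectively in (3.4), we get
$$\psi(f_M,1.47)+\psi(f_D,1.47)\ge0.633+0.374>1 .$$
Since $\psi$ decreases with $C$, it follows that $1.47\le C^*\le2$. By (3.2), every non-negative variance estimator for this design has a worst-case absolute relative bias of at least $19\%$.

These figures are worst cases over all variables. The relative biases of $\hat V_+$ and $\hat V_{\rm SIMP3}$ are at most $V_3/V$, and remain small for variables with marked maternity or day effects.

## 5 Conclusion

When two fixed-size designs are crossed, negative unbiased variance estimates are a consequence of the design, and no change of estimator removes them. For general designs, condition (2.5) says exactly when they can be avoided. Under STSI sampling, the sum of the two one-way estimators has the smallest worst-case bias among conservative convex estimators. Truncation does strictly better for SI designs with large sampling fractions, and is exactly optimal for the fractions in (3.9).

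We have not determined $C^*$ for all designs. For SI$^2$ with small sampling fractions and more than two units in each sample, we only know that it lies between the bound given by (3.6), which is at least $2/\sqrt e$, and $2$.

## 7 Appendix

### Proof of Lemma 1

The cone $\mathcal C(p)$ is convex. It is closed, because the trace of $\sum_sQ_s$ bounds each $Q_s$. Its dual cone is the set of locally PSD matrices. Hence (ii) and (iii) are equivalent. We have already noted that (ii) implies (i).

Suppose that (i) holds with an estimator $g$, and let $K$ be locally PSD. Taking $z=0$ outside $s$ shows that $g(s,z_s)$ is bounded by a multiple of $\|z_s\|^2$ for each possible $s$. All the expectations below are therefore finite.

For a function $F$ on $\mathbb R^U$ and $T\subset U$, let
$$F_T(z)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}F(z^{T'}),$$
where $z^{T'}$ equals $z$ on $T'$ and $0$ elsewhere. The function $F_T$ depends only on $z_T$. If $F$ depends only on $z_s$, then $F_T=0$ unless $T\subset s$, and $F=\sum_{T\subset s}F_T$.

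Let $\mathcal T$ be the family of subsets of possible samples. For $T\in\mathcal T$, let $Z_T$ be a centred normal vector whose covariance matrix is the restriction of $K$ to $T\times T$. Define the linear functional
$$\Lambda(F)=\sum_{T\in\mathcal T}E\{F_T(Z_T)\}.$$
For $T\subset s$, the law of $Z_T$ is a marginal of the law of $Z_s$. Hence $\Lambda\{g(s,\cdot)\}=E\{g(s,Z_s)\}\ge0$ for each possible $s$.

Now take $F(z)=z^\top Qz=\sum_sp(s)g(s,z_s)$, so that $\Lambda(F)\ge0$. The only terms $F_T$ that can be non-zero are $Q_{ii}z_i^2$ and $2Q_{ij}z_iz_j$. The second expression of $F$ shows that $F_T=0$ for $T\notin\mathcal T$, so $Q_{ij}=0$ if $\{i,j\}\notin\mathcal T$. Therefore $\Lambda(F)=\operatorname{tr}(QK)$, which proves (iii). $\square$

### Proof of Theorem 1

By Lemma 1, we need to decide whether $\Gamma\in\mathcal C(p_M\times p_D)$. Write $a_M=a(p_M)$, and similarly $a_D$, $b_M$ and $b_D$. Since $\Pi\in\mathcal C(p)$ and this cone is closed, the sets in (2.4) are closed half-lines or are empty. The Kronecker product of an element of $\mathcal C(p_M)$ and an element of $\mathcal C(p_D)$ belongs to $\mathcal C(p_M\times p_D)$. Likewise, the Kronecker product of two locally PSD matrices is locally PSD.

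*Necessity.* Suppose that $a_Ma_D>1$. Choose positive numbers $\alpha_M<a_M$ and $\alpha_D<a_D$ with $\alpha_M\alpha_D=1$. By Lemma 1, each design has a locally PSD matrix $K$ such that
$$\operatorname{tr}(KR)>\alpha\operatorname{tr}(K\Pi)\ge0 .$$
Multiplying the two inequalities gives
$$\operatorname{tr}\{(K_M\otimes K_D)\Gamma\}=\operatorname{tr}(K_M\Pi_M)\operatorname{tr}(K_D\Pi_D)-\operatorname{tr}(K_MR_M)\operatorname{tr}(K_DR_D)<0, \tag{7.1}$$
so that $\Gamma\notin\mathcal C(p_M\times p_D)$.

If $b_Mb_D>1$, choose positive $\beta_M<b_M$ and $\beta_D<b_D$ with $\beta_M\beta_D=1$. Each design has a locally PSD matrix $K$ with $-\operatorname{tr}(KR)>\beta\operatorname{tr}(K\Pi)\ge0$, and (7.1) holds again.

*Sufficiency.* Suppose that (2.5) holds. Then $a_M$ and $a_D$ are finite, since both are positive. Suppose first that $b_M$ and $b_D$ are finite. For each design, the matrices $A=a\Pi-R$ and $B=b\Pi+R$ belong to $\mathcal C(p)$, and
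$$(a+b)\Pi=A+B,\qquad (a+b)R=aB-bA .$$
Substituting in (2.1), we obtain
$$\begin{aligned}(a_M+b_M)(a_D+b_D)\,\Gamma={}&(1-b_Mb_D)\,A_M\otimes A_D+(1+b_Ma_D)\,A_M\otimes B_D\\&+(1+a_Mb_D)\,B_M\otimes A_D+(1-a_Ma_D)\,B_M\otimes B_D ,\end{aligned}$$
and all four coefficients are non-negative.

Otherwise one of $b_M$ and $b_D$ is zero, say $b_D=0$, which means that $R_D\in\mathcal C(p_D)$. We then write
$$\Gamma=a_M\,\Pi_M\otimes(a_M^{-1}\Pi_D-R_D)+(a_M\Pi_M-R_M)\otimes R_D .$$
Each factor belongs to the corresponding cone, because $a_M^{-1}\ge a_D$. $\square$

### Proof of Corollary 1 and equation (2.6)

Suppose that the sample size $n$ of a design never exceeds $m$. By the Cauchy-Schwarz inequality, $K_0=mI-J$ is locally PSD. We have
$$\operatorname{tr}(K_0\Pi)=E\{n(m-n)\},\qquad \operatorname{tr}(K_0R)=m\sum_i\pi_i^2-\bar n^2. \tag{7.2}$$
For a fixed size $n=m<N$, these traces are $0$ and $-n\sum_i\pi_i(1-\pi_i)<0$. Hence $b(p)=\infty$.

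Next, $b(p)=0$ if and only if $p(U)>0$. Indeed, if $R=\sum_sQ_s$ with PSD terms, each $Q_s$ is a multiple of the rank-one matrix $R$, which has no zero entry. This forces $U$ to be a possible sample. Conversely, if $p(U)>0$, then $\mathcal C(p)$ contains all PSD matrices, so that $b(p)=0$ and $a(p)\le1$. Finally, the Yates-Grundy estimator shows that $a(p)\le1$ for a fixed-size design satisfying the conditions in H2. Corollary 1 now follows from Theorem 1.

The design in (2.6) is invariant under permutations of $U$. By averaging over them, it is enough to check (iii) of Lemma 1 for matrices $K=\alpha I+\beta J$. Such a matrix is locally PSD if and only if $\alpha\ge0$ and $\alpha+m\beta\ge0$, that is, if and only if it is a non-negative combination of $J$ and $K_0$. We have $\operatorname{tr}(J\Pi)=E(n^2)$ and $\operatorname{tr}(JR)=\bar n^2$. Together with (7.2) and $\pi_i=\bar n/N$, this gives (2.6). $\square$

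### Proof of Theorem 2

Under H1, $V(z+t\mathbf 1)=V(z)$ for every real $t$. Let $g$ be convex and $C$-conservative. For a real array $z$ and a possible sample $s$, the function $t\mapsto g(s,z_s+t\mathbf 1)$ is defined for large $t$. It is convex and bounded by $CV(z)/p(s)$, hence non-increasing. Its limit as $t\to\infty$ is a non-negative convex estimator which satisfies (3.1) for all real arrays. We may thus assume that $g$ itself does.

We use the following comparison. Let $Z$ and $Z'$ be centred normal arrays such that $\operatorname{Cov}(Z)-\operatorname{Cov}(Z')$ is locally PSD. On each possible sample, $Z$ is distributed as $Z'$ plus an independent centred vector. By Jensen's inequality,
$$E\,E_p\{g(S,Z_S)\}\ge E\,E_p\{g(S,Z'_S)\}. \tag{7.3}$$

(a) For each design, let
$$u=\mathbf 1-\pi,\qquad K=I-J/n,\qquad A=uu^\top/d,\qquad L=K+A .$$
The matrix $K$ is locally PSD. Since $K\pi=-u$ and $u^\top\pi=d$, we have $L\pi=0$. Any vector can be written $x=t\pi+x'$ with $\mathbf 1^\top x'=0$, and then $x^\top Lx=\|x'\|^2+(u^\top x')^2/d$. Thus $L$ is PSD. Using $\operatorname{tr}(K\Pi)=0$, we also get
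$$\operatorname{tr}(LR)=0,\qquad\operatorname{tr}(AR)=d,\qquad \operatorname{tr}(L\Pi)=\operatorname{tr}(A\Pi)=d(1+\varepsilon).$$
Consider the covariance matrices
$$\Sigma_+=L_M\otimes L_D+A_M\otimes A_D,\qquad\Sigma_-=L_M\otimes A_D+A_M\otimes L_D .$$
Their difference $\Sigma_+-\Sigma_-=K_M\otimes K_D$ is locally PSD, and (2.1) gives
$$\operatorname{tr}(\Gamma\Sigma_+)=(2\eta-1)d_Md_D,\qquad\operatorname{tr}(\Gamma\Sigma_-)=2\eta\, d_Md_D. \tag{7.4}$$
From (3.1) and (7.3), $C\operatorname{tr}(\Gamma\Sigma_+)\ge\operatorname{tr}(\Gamma\Sigma_-)$. This proves (a).

(b) Under H1 and H2,
$$\operatorname{Var}_p\Big(\sum_{i\in S}\pi_i\Big)=\frac12\sum_{i\ne j}(-\Delta_{ij})(\pi_i-\pi_j)^2\le\frac12\sum_{i\neq j}(-\Delta_{ij})=\frac d2 .$$
For STSI or equal probabilities, $\sum_{i\in S}\pi_i$ is constant, so $\varepsilon=0$. The conclusions follow from (a) and (2.3).

(c) With equal probabilities, $A$ is a multiple of $J$, and $L=I-J/N$ is a projection. The function $t\mapsto g(s,z_s+t\mathbf 1)$ is convex and bounded on $\mathbb R$, hence constant.

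Under (3.3), the array $z$ is normal with a constant mean and covariance matrix
$$\Sigma=\sigma_1^2\,I\otimes J+\sigma_2^2\,J\otimes I+\sigma^2\,I\otimes I,$$
for some $\sigma_1$, $\sigma_2$ and $\sigma$. The matrix $\Sigma_0=\Sigma-\sigma^2L_M\otimes L_D$ is PSD. Since neither $g$ nor $V$ changes when a constant is added to $z$, we may centre $z$ and replace $\Sigma$ by
$$\Sigma+\sigma^2A_M\otimes A_D=\Sigma_0+\sigma^2\Sigma_+ .$$
From (7.3), (3.1) and (7.4),
$$E_mE_p(g)\ge\operatorname{tr}\{\Gamma(\Sigma_0+\sigma^2\Sigma_-)\}=E_m(V)+\sigma^2d_Md_D .$$
Finally $\Delta J=0$ and $\operatorname{tr}\Delta=d$, so that $E_m(V_3)=\sigma^2d_Md_D$. $\square$

### Proof of Theorem 3

A *test pair* for a design $p$ consists of a probability measure $P$ and a non-negative measure $\nu$ on $\mathbb R^U$, both with finite support, such that:

- $x^\top\Delta x=0$ on the support of $\nu$;
- for each possible sample $s$, the image of $P-\nu$ under $x\mapsto x_s$ is a non-negative measure;
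- $\delta=\int x^\top\Delta x\,dP$ is positive.

For such a pair and a given $C$, we set
$$h=\int(\pi^\top x)^2dP,\qquad q=\int(\pi^\top x)^2d\nu,\qquad\Theta=\frac{q-Ch}{\delta}.$$

**Lemma 2.** *Under H1, if a $C$-conservative estimator exists, then any test pairs for $p_M$ and $p_D$ satisfy $\Theta_M+\Theta_D\le C$.*

*Proof.* We only use the finitely many arrays $z=x\otimes x'$ with $x$ and $x'$ in the supports. Replacing $g(s,z_s)$ by $g(s,z_s+t\mathbf 1)$ for a large $t$, we may assume that (3.1) holds for all of them.

On a sample $s_M\times s_D$, the estimator is a non-negative function of $(x_{s_M},x'_{s_D})$. Its integral with respect to $(P_M-\nu_M)\otimes(P_D-\nu_D)$ is therefore non-negative, and so is the integral of $E_p(g)$.

By (2.1), the integrals of $V$ with respect to $P_M\otimes P_D$ and $\nu_M\otimes\nu_D$ are $\delta_M\delta_D+h_M\delta_D+\delta_Mh_D$ and $0$. Those with respect to $\nu_M\otimes P_D$ and $P_M\otimes\nu_D$ are $q_M\delta_D$ and $\delta_Mq_D$. We apply the upper bound of (3.1) to the first two and the lower bound to the last two. This gives
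$$C(\delta_M\delta_D+h_M\delta_D+\delta_Mh_D)\ge q_M\delta_D+\delta_Mq_D,$$
and it remains to divide by $\delta_M\delta_D$. $\square$

Suppose now that a $C$-conservative estimator exists, so that $C\ge1$. We shall use, for $0<q_0<C$,
$$\max_{c\in\mathbb R}\{q_0c^2-C(c-\ell)^2\}=\frac{Cq_0\ell^2}{C-q_0}. \tag{7.5}$$

(a) For a design of fixed size $n$, let $\phi_p=n^{-1}\sum_i\pi_i^2$ and $\lambda=(1-\phi_p)/2$. Define $\tau$ by $n\tau/(1-\tau)=\lambda$. Let $P$ be the law of $c\mathbf 1/n-\xi$, where the $\xi_i$ are independent Bernoulli variables with mean $\tau$. On any given sample, $\xi$ vanishes with probability
$$q_0=(1-\tau)^n=(1+\lambda/n)^{-n}\ge e^{-\lambda}.$$
We thus obtain a test pair by taking for $\nu$ the mass $q_0$ at $c\mathbf 1/n$. For this pair,
$$\delta=n\tau(1-\tau)(1-\phi_p),\qquad h=(c-n\tau)^2+n\tau(1-\tau)\phi_p,\qquad q=q_0c^2 .$$
Choosing $c$ by (7.5) gives
$$\Theta=\frac C{1-\phi_p}\Big(\frac{q_0\lambda}{C-q_0}-\phi_p\Big).$$
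By Lemma 2, $\Theta\le C/2$ for one of the two designs. For that design,
$$C\ge q_0\Big(1+\frac{2\lambda}{1+\phi_p}\Big)\ge\frac2{1+\phi_p}\,e^{-(1-\phi_p)/2}.$$
The right-hand side decreases strictly on $[0,1]$ as a function of $\phi_p$, and equals $1$ at $\phi_p=1$. This proves (3.5).

(b) Consider a stratum as in H3, with indicator vector $\mathbf 1_0$, sample size $n_0$ and sampling fraction $f$. Make $m$ independent uniform draws from the stratum, and let $\xi_i$ be the number of times unit $i$ is drawn. For each possible sample $s$, the sum $\sum_{i\in s}\xi_i$ is binomial with parameters $m$ and $f$. Also, $\pi^\top\xi=mf$.

Let $P$ be the law of $c\mathbf 1_0/n_0-\xi$, and let $\nu$ be the mass $q_0=(1-f)^m$ at $c\mathbf 1_0/n_0$. This is a test pair, with
$$\delta=mf(1-f),\qquad h=(c-mf)^2,\qquad q=q_0c^2 .$$
By (7.5), the best choice of $c$ and $m$ gives $\Theta=C\psi(f,C)$. Lemma 2 then yields (3.6).

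Taking $m=1$ in both terms of (3.6), we get
$$\frac{f_M}{C-1+f_M}+\frac{f_D}{C-1+f_D}\le1,$$
which is equivalent to $(C-1)^2\ge f_Mf_D$.

Moreover, $\psi(f,C)\le1/2$ for $f=f_M$ or $f=f_D$. For this $f$ and every $m\ge1$,
$$C\ge\chi_m(f):=(1-f)^{m-1}\{1+(2m-1)f\}.$$
Choose $m$ such that $1/(2m+1)\le f\le1/(2m-1)$. If $m=1$, then $\chi_1(f)=1+f\ge4/3>2/\sqrt e$. If $m\ge2$, the function $\chi_m$ is log-concave, so its minimum on this interval is reached at an endpoint. Its values at the endpoints are
$$2\Big(1+\frac1{2m}\Big)^{-m}\qquad\text{and}\qquad2\Big(1+\frac1{2(m-1)}\Big)^{-(m-1)},$$
and both exceed $2/\sqrt e$. This proves (3.7).

(c) Let $N_0\ge4$ be the size of the stratum. Under $P$, give the value $1/2$ to a uniformly chosen half of the stratum, $-1/2$ to the other half, and $0$ to all other units. Two given units of the stratum both receive $1/2$ with probability $\gamma=(N_0-2)/\{4(N_0-1)\}$, and the same holds for $-1/2$. Let $\nu$ put the mass $\gamma$ at each of $\pm\mathbf 1_0/2$. This is a test pair with $h=0$ and $\delta=q=2\gamma$, so that $\Theta=1$. Lemma 2 gives $C\ge2$, and (2.3) gives the last assertion. $\square$

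### Proof of Theorem 4

We write $x_-=\max(-x,0)$. This function is convex and subadditive.

**Lemma 3.** *Let $S$ be an SI sample with fraction $f\in[2/3,1)$. Let $\rho>0$ and $\theta=1/(1+\omega+f\rho)$. For any $x\in\mathbb R^U$, the variable*
$$X=\Big(\sum_{i\in S}x_i\Big)^2-\theta\,x^\top\hat\Delta x$$
*satisfies $\rho\,E(X_-)\le E(X)$.*

*Proof.* Let $r=N-n$ and $f_0=1-1/G$, so that $Gr\le N$ and $f=(1+\omega)f_0$. We have $x^\top\hat\Delta x=fr\,s_x^2$, where $s_x^2$ is the sample variance of $x$.

We generate $S$ in two steps. First draw uniformly $G$ disjoint groups of $r$ units. Then choose an index $j^*$ uniformly in $\{1,\ldots,G\}$, and let $S$ be the complement in $U$ of group $j^*$.

Let $T_j$ be the sum of $x$ over group $j$, and let $\bar T$ be the mean of the $T_j$. We set
$$y_j=T_j-\bar T,\qquad Q=\sum_jy_j^2,\qquad c=\sum_{i\in U}x_i-\bar T .$$
Then $\sum_{i\in S}x_i=c-y_{j^*}$. The sum of squares of the $y_l$, $l\ne j$, about their own mean is $Q_j=Q-y_j^2/f_0$. Let $e_j=f_0Q_j/(G-2)$. We have
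$$0\le e_j\le\frac{f_0Q}{G-2},\qquad\sum_je_j=Q. \tag{7.6}$$

Given $S$, two groups other than $j^*$ are uniformly chosen disjoint subsets of $S$ of size $r$. The squared difference of their sums has conditional mean $2rs_x^2$. Hence $E\{Q_{j^*}/(G-2)\mid S\}=rs_x^2$. Since $\theta f=f_0/(1+f_0\rho)$, it follows that
$$X=E(X_{j^*}\mid S),\qquad\text{where}\quad X_j=(c-y_j)^2-\frac{e_j}{1+f_0\rho}.$$
By Jensen's inequality, it is enough to prove that $\rho\sum_j(X_j)_-\le\sum_jX_j$ for every choice of the groups. With $B=\{j:X_j<0\}$, this inequality reads
$$Q+\rho\sum_{j\in B}e_j\le(1+f_0\rho)\Big\{Q+Gc^2+\rho\sum_{j\in B}(c-y_j)^2\Big\}. \tag{7.7}$$
We distinguish three cases.

If $|B|\le G-2$, then $\sum_{j\in B}e_j\le f_0Q$ by (7.6), and (7.7) holds.

If $|B|=G$, the left-hand side equals $(1+\rho)Q$, and the term in braces is at least $(1+\rho)Q$.

If $B$ contains all the indices but one, say $j$, let $w=y_j/(G-1)$. Then
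$$\sum_{l\in B}(c-y_l)^2=Q_j+(G-1)(c+w)^2 .$$
Minimizing over $c$, and using $y_j^2=f_0(Q-Q_j)$, we get
$$Gc^2+\rho(G-1)(c+w)^2\ge\frac{\rho(G-1)w^2}{1+f_0\rho}=\frac{\rho(1-f_0)(Q-Q_j)}{1+f_0\rho}.$$
The right-hand side of (7.7) is therefore at least
$$(1+f_0\rho)Q+\rho Q_j+\rho(1-f_0)(Q-Q_j)\ge(1+\rho)Q .$$
By (7.6), the left-hand side is at most $(1+\rho)Q$. $\square$

We now prove the theorem. Since $f<G/(G+1)$ and $G\ge3$, each design satisfies
$$f+\omega<\frac{2G^2-G}{G^2-1}-1<1 .$$
The left-hand side of (3.8) is increasing in $\rho\ge 0$ and is less than $1$ at $\rho=1$. Hence the positive solution is unique, and $\rho>1$.

Let $\theta_M$ and $\theta_D$ be the constants of Lemma 3 for this $\rho$. Equation (3.8) is equivalent to $\theta_M+\theta_D=1$, so that
$$\hat V=(\hat V_1-\theta_D\hat V_3)+(\hat V_2-\theta_M\hat V_3). \tag{7.8}$$
Condition on $S_M$, and write the PSD matrix $\hat\Delta_M$ as $\sum_lv_lv_l^\top$. Define $x^{(l)}\in\mathbb R^{U_D}$ by $x_k^{(l)}=\sum_{i\in S_M}v_{li}z_{ik}$. Then
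$$\hat V_1-\theta_D\hat V_3=\sum_l\Big\{\Big(\sum_{k\in S_D}x^{(l)}_k\Big)^2-\theta_D\,x^{(l)\top}\hat\Delta_Dx^{(l)}\Big\}.$$
Since $S_D$ is independent of $S_M$, Lemma 3 applies to each term. By subadditivity,
$$\rho\,E_p\{(\hat V_1-\theta_D\hat V_3)_-\}\le E_p(\hat V_1-\theta_D\hat V_3).$$
The same inequality holds for the second term of (7.8). Adding the two, we obtain $\rho E_p(\hat V_-)\le E_p(\hat V)=V$, and therefore
$$V\le E_p(\hat V_+)=V+E_p(\hat V_-)\le(1+1/\rho)V .$$
If $\omega_M=\omega_D=0$, then $1/\rho=\sqrt{f_Mf_D}$. This upper bound matches the lower bound (3.7), which proves (3.9). $\square$
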